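# The cost of Gaussian collocation: exponential lower bounds for Weak Collocation Regression with few bounded kernel widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak Collocation Regression (WCR) learns a stochastic differential equation from snapshots by averaging Gaussian kernels over the samples. Its authors suggest that the kernel cost is not exponential in the dimension $d$, and that better centers would reduce it. We show that no choice of centers avoids an exponential cost when the widths are bounded and take a bounded number of values.

We treat unit additive noise, any initial law, and three classes of drift: linear drifts of bounded norm, a decoupled class containing the double-well benchmark of WCR, and a class of coupled Lipschitz drifts. With subexponentially many kernels and a fixed observation schedule and dictionary degree, the kernel averages hold exponentially little information about a single drift coefficient. For fixed kernels and sample size $N\to\infty$, every estimator built from them has worst-case error at least $e^{cd}/\sqrt N$.

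For isotropic Gaussian snapshots, polynomial scores and one width, we find the exact exponential threshold for the number of kernels and the exact loss exponent below it. With $J\le d$ widths, the required number of features lies between $\exp(cd/J)$ and $\exp(C(d/J)\log 2J)$, up to polynomial factors.

## 1 Introduction

Many experiments record a population at several times without following its members. The weak form of the Fokker–Planck equation suits such aggregate data, because it involves only expectations of test functions. Ma *et al.* [1] combined it with adversarial training. Messenger and Bortz [2] combined it with sparse regression and proved convergence under a rank condition. Guan *et al.* [3] characterized identifiability of linear equations. Nguyen and Malysheva [4] recently analyzed optimally weighted weak equations, with an error bound governed by the smallest singular value of the whitened design.

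Lu, Zeng, Jiang, Zhu and Hu [5] introduced WCR for high-dimensional problems. They use $M$ Gaussian test functions with random centers and default width one. With $L$ snapshots of $N$ samples, they obtain the cost $\mathcal O(LNMd)$ and the error bound $C(N^{-1/2}\Delta t^{-1}+\Delta t^\alpha)$. Their experiments reach $d=20$. They state that the kernel cost does not grow exponentially, report a slowdown near $d=100$, and propose active selection of the kernels. The same remedy is suggested in [6]. We know of no earlier bound on the number of optimally placed kernels that the method needs.

Fixed bandwidths are known to weaken kernel tests [7] and kernel density estimates [8] in high dimensions. Those results concern prescribed statistics. A regression can combine nearby kernels with huge coefficients of opposite signs, so estimates for a single kernel do not settle our question.

The closest techniques are rank arguments, which ignore the size of the coefficients. They include catalecticant bounds for powers of a quadratic form [9], moment matrices for one-dimensional Gaussian mixtures [10], and the conversion of coherent-state superpositions into Schmidt decompositions [11]. Cottier and Chabaud [12] bounded the approximate coherent-state rank of single-mode states, including squeezed states. Exponential rank bounds for multimode target states followed in [13, 14]. These works bound the distance to a given target. We prove an inequality for *every* function in the span of the kernels, and it holds under non-Gaussian and non-product laws.

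Our results have three parts.

1. **No good centers.** Under Assumption 1, with a bounded number of bounded widths, every combination of subexponentially many kernel features has an $L^1$ norm exponentially smaller than its $L^2$ norm (Theorem 1). This bounds the information available to any estimator that uses the WCR linear system (Theorem 2).
2. **The exact threshold.** For isotropic Gaussian snapshots, polynomial scores and one width, the best efficiency passes from zero to one at $M=e^{\kappa d}$. We compute $\kappa$ and the loss exponent below it (Theorem 3).
3. **The value of further widths.** For the same snapshots and scores, $J$ widths divide the exponent by $J$, up to constants and a factor $\log 2J$ (Theorem 4).

## 2 Methodology

We make the estimation problem as easy as possible by leaving one coefficient unknown:

$$dX_t=\big(\mu(X_t)+\zeta e_1\big)dt+dW_t,\qquad X_t\in\mathbb R^d. \tag{1}$$

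The drift $\mu$ and the initial law are known, and the initial law is arbitrary. The unknown $\zeta$ is the constant term of the first drift component. Expectations without a subscript refer to $\zeta=0$.

The snapshot times are $t_1<\dots<t_L=T$, with $t_j-t_{j-1}\ge\Delta t$ and $t_0=0$. The data come from $N$ independent copies of $\mathbf X=(X^{(1)},\dots,X^{(L)})$, where $X^{(j)}$ has the law of $X_{t_j}$. The entries of $\mathbf X$ come either from $L$ independent paths or from one path. The second case describes trajectories whose labels have been removed.

### 2.1 Record what the regression sees

Up to normalization, the test functions of WCR are

$$\phi_m(x)=\exp\Big(-\sum_{i=1}^d\frac{(x_i-\rho_{mi})^2}{2\gamma_{mi}^2}\Big),\qquad m=1,\dots,M.$$

The centers $\rho_m$ are arbitrary. We assume $0<\gamma_{mi}\le\gamma$ and write $J$ for the number of distinct width vectors $(\gamma_{m1},\dots,\gamma_{md})$. The experiments in [5] have $J=1$.

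The entries of the WCR system are assembled from snapshot averages of $\phi_m$, and of dictionary functions multiplied by $\partial_i\phi_m$ or $\partial_{ij}\phi_m$. All these functions belong to

$$V=\operatorname{span}\{P\phi_m:\ P\in\mathcal P,\ m\le M\}.$$

Here $\mathcal P$ is a translation-invariant space of finite dimension $b$. It is spanned by polynomials, possibly multiplied by sines and cosines of linear forms. For a polynomial dictionary of degree $k$ one can take $b=\binom{d+k+2}{k+2}$. We call $K=Mb$ the number of features.

A *collocation estimator* is any measurable, possibly randomized, function of the snapshot averages of the elements of $V$. This includes WCR with any multistep formula, weighting, preconditioning or thresholding.

### 2.2 Compare two moments of the test functions

Put

$$r=\frac{\sigma^2}{\sigma^2+\gamma^2},\qquad \theta(\sigma,\gamma)=\sqrt{1-r^2}<1. \tag{2}$$

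**Assumption 1.** One of the following holds, with constants independent of $d$.

- **(a) Linear drift.** $\mu(x)=Ax+a_0$ with $\|A\|_{\rm op}\le\Lambda$.
- **(b) Decoupled drift.** $\mu_i$ depends only on $x_i$, is locally Lipschitz, and gives no explosion. From every starting point, the transition density of each coordinate over time $\Delta t$ is at least $a>0$ on some interval of length $2$.
- **(c) Coupled drift.** $\mu\in C^1$, $\|\nabla\mu\|_{\rm op}\le\Lambda$, and for all $x,u$,
$$|\mu(x+u)-\mu(x)-\nabla\mu(x)u|^2\le\Lambda^2\sum_iu_i^4.$$

**Theorem 1.** *Under Assumption 1, for every initial law, every $t\ge\Delta t$ and every $f\in V$,*

$$\big(\mathbb E|f(X_t)|\big)^2\le\varepsilon^2\,\mathbb Ef(X_t)^2, \tag{3}$$

*where*

$$\varepsilon^2=\begin{cases}K\,\theta(\sigma,\gamma)^{\lfloor d/J\rfloor},\quad \sigma^2=\int_0^{\Delta t}e^{-2\Lambda s}ds,&\text{in case (a)},\\[2pt] K\,e^{-c\lfloor d/J\rfloor},&\text{in case (b)},\\[2pt] 2(1+K)^{J+1}e^{-cd/J^3},&\text{in case (c)}.\end{cases}$$

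*The constant $c>0$ depends only on $(a,\gamma)$ in case (b), and only on $(\Lambda,\gamma,\Delta t)$ in case (c).*

The proof is in Appendix A. With one width, $f$ is a fixed Gaussian times a function $g$ for which $g((y+z)/2)$ has rank at most $K$. For independent Gaussian $y,z$, this expression computes the second moment of $f$. For suitably correlated $y,z$, it computes the first absolute moment. Low rank forces the two computations to be comparable.

### 2.3 Bound the information

Define

$$I(V)=\sup_F\frac{\big(\partial_\zeta\mathbb E_\zeta F|_{\zeta=0}\big)^2}{\operatorname{Var}F},\qquad F=\sum_{j=1}^Lf_j(X^{(j)}),\quad f_j\in V,$$

where the supremum is over nonconstant $F$. For every $N$, the sensitivity to $\zeta$ of any fixed linear combination of the averages is at most $\sqrt{NI(V)}$ times its standard deviation.

**Theorem 2.** *Suppose Assumption 1 holds and $L\varepsilon\le1/2$. Then*

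$$I(V)\le\bar I:=2LT\varepsilon^2\big(1+2\sqrt{\log(1/\varepsilon)}\big)^2. \tag{4}$$

*If the kernels are kept fixed as $N\to\infty$, then every sequence of collocation estimators and every differentiable function $\chi$ satisfy*

$$\liminf_{N\to\infty}\ \sqrt N\sup_{|\zeta|\le1}\mathbb E_\zeta\big|\hat\zeta_N-\chi(\zeta)\big|\ \ge\ \frac{|\chi'(0)|}{4\sqrt{\bar I}}. \tag{5}$$

The proof is in Appendix B. Take $\chi(\zeta)=\zeta$ and fix $J,\gamma,T,\Delta t$. There is then $c'>0$ such that, for large $d$, either $K\ge e^{c'd}$ or the constant in front of $N^{-1/2}$ is at least $e^{c'd}$. The bound is uniform over the centers, so it applies even when they are optimized with knowledge of the model.

**Remark 1.** If $\chi$ is the large-sample limit of a time-discretized estimator, (5) bounds its sampling error separately from its bias.

**Remark 2.** The loss of information also affects other coefficients. Suppose the derivative of $\mathbb Ef(X_{t_j})$ in some parameter equals $\mathbb E[f(X_{t_j})s_j]$, with $\|s_j\|_4\le S$. Inequality (3) gives $\|f\|_{4/3}\le\sqrt\varepsilon\|f\|_2$. The proof of (4) then bounds the information about that parameter by $2LS^2\varepsilon$.

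### 2.4 Count the kernels

Let a snapshot have law $p=\mathcal N(0,\sigma^2I_d)$. By a *score* we mean a nonzero polynomial $s$ of degree at most $q$ with $\mathbb E_ps=0$. The fraction of its information retained by $V$ is

$$\operatorname{eff}(V,s)=\sup_{0\ne f\in V}\frac{(\mathbb E_pfs)^2}{\operatorname{Var}_pf\ \mathbb E_ps^2}.$$

For example, take $\mu(x)=-x/(2\sigma^2)$, initial law $p$, and independent snapshots in (1). Then $\operatorname{eff}(V,x_1)$ is exactly the ratio of $I(V)$ to the Fisher information of $\mathbf X$.

In this subsection $\sigma,\gamma,q$ are fixed, and $\mathcal P$ consists of the polynomials up to a fixed degree, possibly zero. Limits are taken as $d\to\infty$, uniformly over scores. With $r,\theta$ from (2), set

$$H(\omega)=(1+\omega)\log(1+\omega)-\omega\log\omega,\qquad \bar\omega=\frac{\sigma^4}{\gamma^2(\gamma^2+2\sigma^2)},\qquad \kappa=\tfrac12H(\bar\omega).$$

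**Theorem 3.** *Let all $\gamma_{mi}$ equal $\gamma$, and let $M=\lfloor e^{\beta d}\rfloor$.*

1. *If $0<\beta<\kappa$, define $\omega\in(0,\bar\omega)$ by $H(\omega)=2\beta$. Then*
$$\sup_{\rho_1,\dots,\rho_M}\operatorname{eff}(V,s)=e^{-dE(\beta)+o(d)},\qquad E(\beta)=\log\frac1\theta+\omega\log\frac1r-\beta>0.$$
2. *If $\beta>\kappa$, there are centers, independent of $s$, for which $\operatorname{eff}(V,s)\to1$.*

**Theorem 4.** *Let $1\le J\le d$, where $J$ may depend on $d$.*

1. *If the kernels have $J$ width vectors in $(0,\gamma]^d$ and $\operatorname{eff}(V,s)\ge1/2$ for some score, then $K\ge c_q\,\theta^{-\lfloor d/J\rfloor}$.*
2. *There are $M\le\exp\big(C\frac dJ\log2J\big)$ isotropic kernels, independent of $s$, for which $\operatorname{eff}(V,s)\to1$. Their $J$ widths are at most $\gamma$ and can be taken arbitrarily close to $\gamma$.*

*Here $c_q>0$ depends only on $q$, and $C$ only on $\sigma,\gamma,q$.*

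Both proofs are in Appendix C. In this setting, polynomially many kernels require $J\gtrsim d/\log d$, and $J=d$ is enough. Some restriction on the number of widths is therefore necessary in Theorems 1 and 2.

## 3 Examples

### 3.1 Double-well benchmark

The decoupled high-dimensional experiments of [5] use $\mu_i=x_i-x_i^3$ and $J=1$. Their dictionary allows $b=4d+1$.

The second moment $m$ of one coordinate satisfies $m'\le1+2m-2m^2$. At time $\Delta t/2$ it is therefore bounded independently of the starting point. So the coordinate lies in a fixed compact interval with probability at least $1/2$. The transition density is continuous and positive, and the Chapman–Kolmogorov equation gives Assumption 1(b).

Thus $\varepsilon^2=(4d+1)Me^{-cd}$ for every initial law. With independent, identically distributed initial coordinates, estimating $\zeta$ from the raw data is a one-dimensional problem that does not depend on $d$. The exponential loss comes entirely from the kernels.

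### 3.2 Densely coupled networks

Let $\mu(x)=Ax+B\varphi(x)$, where $A,B$ have bounded operator norms and $\varphi$ acts coordinatewise with bounded first and second derivatives. Taylor's formula gives Assumption 1(c). No sparsity or symmetry is required.

### 3.3 Gaussian snapshots

The table evaluates the leading factor $e^{\kappa d}$ in Theorem 3. It omits subexponential corrections and is not a simulation.

| $\sigma^2$ | $\gamma$ | $\kappa$ | $d=10$ | $d=20$ | $d=100$ |
|---|---|---|---|---|---|
| $1$ | $1$ | $0.375$ | $42$ | $1.8\times10^3$ | $1.9\times10^{16}$ |
| $1/2$ | $1$ | $0.196$ | $7$ | $51$ | $3.3\times10^8$ |
| $1$ | $3$ | $0.028$ | $1.3$ | $1.8$ | $17$ |

At the default width, growth of this size would be easy to miss in experiments with $d\le20$ and $10^4$ kernels.

### 3.4 Growing width

For linear drifts and $J=1$, Theorem 1 gives

$$\varepsilon^2\le K\exp\Big(-\frac{d\,\sigma^4}{2(\sigma^2+\gamma^2)^2}\Big).$$

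With a fixed schedule and polynomial $K$, the information is thus smaller than every inverse polynomial when $\gamma=o((d/\log d)^{1/4})$.

This scale is sharp for the example of Section 2.4. The single feature $f=x_1e^{-|x|^2/2\gamma^2}$ has efficiency exactly $\theta^{d+2}$ for $s=x_1$. This is at least inverse polynomial when $\gamma\gtrsim(d/\log d)^{1/4}$, and it tends to one when $\gamma\gg d^{1/4}$.

## 4 Conclusion

For the drifts of Assumption 1, moving the centers cannot remove the curse of dimensionality from WCR when the widths are bounded and few. This is consistent with the error bound and operation count of [5], which leave the growth of $C$ and $M$ open. For isotropic Gaussian snapshots we found the exact exponential cost and two ways to avoid it: widths of order $d^{1/4}$, or about $d$ different widths.

Several limitations remain.

- The risk bound (5) is asymptotic in $N$. It does not cover kernels chosen from the sample that is being averaged.
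- The constants for nonlinear drifts are small and have not been optimized.
- The exact exponent is proved only for isotropic Gaussian snapshots and one width. Theorem 4 leaves a factor $\log 2J$ in the exponent.
- Our constructions use nearly coincident kernels. They establish sharpness but would be numerically unstable.

# Appendix

## A Moment analysis

A *Gaussian space of size $K$* in $n$ variables is a space

$$\exp\Big(-\sum_{i\le n}\frac{x_i^2}{2\gamma_i^2}\Big)\,U,\qquad 0<\gamma_i\le\gamma,$$

where $U$ is a translation-invariant space of exponential polynomials with $\dim U\le K$. The part of $V$ belonging to the $w$-th width vector is a Gaussian space of some size $K_w$, with $\sum_wK_w=K$.

We use three elementary facts.

- A translate of a Gaussian space is a Gaussian space with the same size and widths.
- Freezing some variables gives elements of one Gaussian space of size $K$ in the others. By translation invariance of $U$, this space does not depend on the frozen values.
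- By Jensen's inequality, bounds of the form $\|f\|_1\le\varepsilon\|f\|_2$ or $\|f\|_{1/2}\le\delta\|f\|_1$ pass from a family of probability laws to their mixtures.

By the last fact and the Markov property, it is enough to prove (3) from a deterministic starting point at one time not exceeding $\Delta t$.

**Step 1: Estimate a function of finite rank along a coupling**

**Lemma 1.** *Let $\pi$ be a coupling of a probability law $\nu$ with itself. Let $\Psi(y,z)=\sum_{k\le K}u_k(y)v_k(z)$ with $u_k,v_k\in L^2(\nu)$. Then*

$$\int|\Psi|\,d\pi\le\sqrt K\,\|\Psi\|_{L^2(\nu\otimes\nu)},\qquad \int|\Psi|^{1/2}d\pi\le K\,\|\Psi\|_{L^1(\nu\otimes\nu)}^{1/2}.$$

*Proof.* Take a singular value decomposition $\Psi=\sum_k\lambda_k\tilde u_k\otimes\tilde v_k$. It arises from changes of basis in the two finite-dimensional spans. It therefore holds for $y,z$ outside a $\nu$-null set, and hence $\pi$-almost everywhere. Cauchy–Schwarz gives $\int|\tilde u_k(y)\tilde v_k(z)|d\pi\le1$. The first integral is thus at most $\sum\lambda_k\le\sqrt K\|\Psi\|_2$.

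For the second bound, choose an Auerbach basis $\tilde v_k$ of $\operatorname{span}(v_k)\subset L^1(\nu)$. This means that the basis vectors and their coordinate functionals all have norm one. Then $\Psi=\sum\tilde u_k\otimes\tilde v_k$ with $|\tilde u_k(y)|\le\|\Psi(y,\cdot)\|_1$. Hence

$$\int|\Psi|^{1/2}d\pi\le\sum_k\big(\|\tilde u_k\|_1\|\tilde v_k\|_1\big)^{1/2}\le K\|\Psi\|_1^{1/2}.\qquad\square$$

**Step 2: Treat one width under a Gaussian law**

**Lemma 2.** *Let $f$ belong to a Gaussian space of size $K$ in $n$ variables. Under $\mathcal N(m,\sigma^2I_n)$,*

$$\|f\|_1^2\le K\theta(\sigma,\gamma)^n\|f\|_2^2,\qquad \|f\|_{1/2}\le K^2\theta(\sigma,\sqrt2\gamma)^n\|f\|_1.$$

*Proof.* Translate so that $m=0$, and write $f=e^{-\sum x_i^2/2\gamma_i^2}g$ with $g\in U$. Put

$$r_i=\frac{\sigma^2}{\sigma^2+\gamma_i^2},\qquad \tau_i^2=\sigma^2\,\frac{1-r_i}{1+r_i}.$$

Then $\tau_i^{-2}=\sigma^{-2}+2\gamma_i^{-2}$ and $((1+r_i)\tau_i^2)^{-1}=\sigma^{-2}+\gamma_i^{-2}$.

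Let $\nu=\bigotimes_i\mathcal N(0,2\tau_i^2)$. Let $\pi$ be the Gaussian coupling in which the pairs $(y_i,z_i)$ are independent and have correlations $r_i$. The midpoint $x=(y+z)/2$ has coordinate variances $(1+r_i)\tau_i^2$ under $\pi$, and $\tau_i^2$ under $\nu\otimes\nu$. With $\Psi(y,z)=g((y+z)/2)$ we obtain

$$\|f\|_1=\prod_i\frac{\tau_i\sqrt{1+r_i}}{\sigma}\int|\Psi|\,d\pi,\qquad \|f\|_2^2=\prod_i\frac{\tau_i}{\sigma}\int\Psi^2\,d(\nu\otimes\nu). \tag{6}$$

All translates of $g$ lie in $U$, so $\Psi$ has rank at most $K$. Lemma 1 gives

$$\|f\|_1^2\le K\prod_i\frac{\tau_i(1+r_i)}\sigma\,\|f\|_2^2=K\prod_i\sqrt{1-r_i^2}\;\|f\|_2^2.$$

Since $r_i\ge r$, the first claim follows.

For the second claim, note that $|f|^{1/2}=e^{-\sum x_i^2/4\gamma_i^2}|g|^{1/2}$. Repeat (6) for this function with widths $\sqrt2\gamma_i$, and use the second part of Lemma 1. $\square$

**Step 3: Remove the Gaussian tails**

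A density with very light tails need not dominate any multiple of a Gaussian. We therefore need a compactly supported version of Lemma 2.

**Lemma 3.** *Consider a product of $n$ densities, each at least $a$ on an interval of length $2$. Under this law, every element of a Gaussian space of size $K$ satisfies $\|f\|_1^2\le Ke^{-cn}\|f\|_2^2$, with $c=c(a,\gamma)>0$.*

*Proof.* In the preceding proof, multiply $\Psi$ by $\mathbf 1_{[-1,1]^n}(y)\mathbf 1_{[-1,1]^n}(z)$. Its rank is still at most $K$. With $u=(y-z)/2$, the restriction reads $|x_i|+|u_i|\le1$ for all $i$.

Under both measures $u$ is independent of $x$. The variance of $u_i$ is $(1-r_i)\tau_i^2$ under $\pi$, and has the larger value $\tau_i^2$ under $\nu\otimes\nu$. For fixed $x_i$, let $w_i(x_i)$ be the probability under $\pi$ that $|u_i|\le1-|x_i|$. The corresponding probability under $\nu\otimes\nu$ is at most $w_i(x_i)$. Hence, with $w=\prod w_i$ and $p=\mathcal N(0,\sigma^2I_n)$,

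$$\Big(\int|f|w\,dp\Big)^2\le K\theta(\sigma,\gamma)^n\int f^2w\,dp.$$

Each $w_i$ has Gaussian mean at least $z_\sigma=1-4e^{-1/(8\sigma^2)}$. As $\sigma\to0$ we have $1-\theta\sim\sigma^4/(2\gamma^4)$. We can therefore fix $\sigma=\sigma(\gamma)\le1$ such that $z_\sigma\ge1/2$ and $\vartheta:=\theta/z_\sigma<1$.

Let $q_i$ be the probability density proportional to $w_i$ times the $\mathcal N(0,\sigma^2)$ density. It is supported in $[-1,1]$ and bounded by $1/\sigma$. Under a product of $k$ such densities, arbitrarily translated, we have proved $\|f\|_1^2\le K\vartheta^k\|f\|_2^2$.

Each of the given densities is a mixture that assigns weight $a\sigma$ to a translate of $q_i$. Condition on the mixture labels and on the coordinates drawn from the other components. The number $k$ of remaining coordinates is binomial with parameters $(n,a\sigma)$. The conditional bound and Cauchy–Schwarz give

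$$\|f\|_1^2\le K\,\mathbb E\vartheta^k\,\|f\|_2^2=K\big(1-a\sigma(1-\vartheta)\big)^n\|f\|_2^2.\qquad\square$$

**Step 4: Assign a block of coordinates to each width**

*Proof of Theorem 1 in cases (a) and (b).* If $J>d$, the bounds are trivial. Otherwise partition the coordinates into blocks $S_1,\dots,S_J$ of size at least $n=\lfloor d/J\rfloor$. First work under a product law.

Restricting the $w$-th Gaussian space to the variables in $S_w$ gives a Gaussian space $V_w'$ of size $K_w$. Let $\Pi_w$ be the orthogonal projection onto $V_w'$, acting in those variables only. These projections commute, and $1-\Pi_w$ annihilates every feature of the $w$-th width. So $\prod_w(1-\Pi_w)$ annihilates $V$. Every $f\in V$ therefore has the orthogonal decomposition

$$f=\sum_wf_w,\qquad f_w=\Pi_w\prod_{v<w}(1-\Pi_v)f. \tag{7}$$

As a function of the variables in $S_w$, the term $f_w$ lies in $V_w'$. Under $\mathcal N(m,\sigma^2I_d)$, Lemma 2 gives $\|f_w\|_1\le(K_w\theta^n)^{1/2}\|f_w\|_2$. Summing and applying Cauchy–Schwarz yields

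$$\|f\|_1^2\le K\theta(\sigma,\gamma)^{\lfloor d/J\rfloor}\|f\|_2^2. \tag{8}$$

In case (a), the transition law is Gaussian with covariance $\int_0^{\Delta t}e^{As}e^{A^\top s}ds\succeq\sigma^2I$. It is a mixture of laws $\mathcal N(m,\sigma^2I_d)$, so (8) applies. In case (b), the transition law is a product, and we use Lemma 3 in place of Lemma 2. $\square$

We also need the half-moment version of (8). An Auerbach basis and the Hahn–Banach theorem give a projection onto $V_w'$ with $L^1$ norm at most $K$. Using these projections in (7), we have $\|f_w\|_1\le(1+K)^J\|f\|_1$. Since $|f|^{1/2}\le\sum_w|f_w|^{1/2}$, Lemma 2 gives

$$\|f\|_{1/2}\le\delta\|f\|_1,\qquad \delta=(1+K)^{J+2}\,\theta(\sigma,\sqrt2\gamma)^{\lfloor d/J\rfloor},$$

under any mixture of laws $\mathcal N(m,\sigma^2I_d)$. The function $s\mapsto\log\|f\|_{1/s}$ is convex. Comparing its slopes on $[3/5,4/5]$ and $[1,2]$ gives

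$$\|f\|_{5/4}\le\delta^{1/5}\|f\|_{5/3}. \tag{9}$$

**Step 5: Linearize a coupled drift**

*Proof of Theorem 1 in case (c).* We may assume $J\le d$, since otherwise $\varepsilon\ge1$ for $c\le1$. Let $h\le\min\{\Delta t,\gamma^2\}$ satisfy $\Lambda h\le1/60$. Let $x_s$ solve $\dot x_s=\mu(x_s)$ from the starting point. Then $U_s=X_s-x_s$ satisfies

$$dU_s=\big(\nabla\mu(x_s)U_s+\mathcal R_s(U_s)\big)ds+dW_s,$$

where $\mathcal R_s$ is $2\Lambda$-Lipschitz and $|\mathcal R_s(u)|^2\le\Lambda^2\sum u_i^4$.

Let $\mathbb P$ be the law of this equation on $[0,h]$, and $\mathbb Q$ the law without the remainder. Both drifts have linear growth, so the laws are equivalent. The density $Z=d\mathbb P/d\mathbb Q$ is the stochastic exponential of $\int\mathcal R_s(U_s)\cdot dW_s$, where $W$ now denotes the Brownian motion under $\mathbb Q$.

Under $\mathbb Q$, the vector $U_s$ is centered Gaussian with covariance between $\frac s2I$ and $2sI$. Thus $F_s=|\mathcal R_s(U_s)|$ satisfies $\mathbb E_{\mathbb Q}F_s^2\le12\Lambda^2h^2d$. It is also an $\ell$-Lipschitz function of a standard Gaussian vector, with $\ell^2=8\Lambda^2h$. Gaussian concentration gives $\mathbb E_{\mathbb Q}\exp\big((F_s-\mathbb E_{\mathbb Q}F_s)^2/4\ell^2\big)\le\sqrt2$. Therefore

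$$\mathbb E_{\mathbb Q}e^{\lambda F_s^2}\le\sqrt2\,e^{24\lambda\Lambda^2h^2d}\qquad\text{when }0\le 64\Lambda^2h\lambda\le1.$$

Use this with $\lambda=55h$. For $j=\pm5$, Cauchy–Schwarz and Jensen's inequality in time give

$$\mathbb E_{\mathbb Q}Z^j\le\Big(\mathbb E_{\mathbb Q}e^{(2j^2-j)\int_0^hF_s^2ds}\Big)^{1/2}\le D:=2^{1/4}e^{660\Lambda^2h^3d}.$$

Evaluate $f$ at $X_h=x_h+U_h$. Hölder's inequality gives

$$\|f\|_{1,\mathbb P}\le D^{1/5}\|f\|_{5/4,\mathbb Q},\qquad \|f\|_{5/3,\mathbb Q}\le D^{1/10}\|f\|_{2,\mathbb P}.$$

Under $\mathbb Q$, inequality (9) holds with $\sigma^2=h/2$. Its factor satisfies $\theta(\sigma,\sqrt2\gamma)\le\exp(-h^2/50\gamma^4)$. Using $\lfloor d/J\rfloor\ge d/2J$, we obtain

$$\|f\|_{1,\mathbb P}^2\le D^{3/5}\delta^{2/5}\|f\|_{2,\mathbb P}^2\le2(1+K)^{J+1}\exp\Big(396\Lambda^2h^3d-\frac{h^2d}{250\gamma^4J}\Big)\|f\|_{2,\mathbb P}^2.$$

Take $h=h_0/J$ with $h_0=h_0(\Lambda,\gamma,\Delta t)$ small enough. The exponent is then at most $-cd/J^3$. $\square$

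## B Error analysis

This appendix proves Theorem 2.

**Step 1: Estimate the variance and the sensitivity**

Write $f_j$ for $f_j(X^{(j)})$. Theorem 1 gives $\operatorname{Var}f_j\ge(1-\varepsilon^2)\|f_j\|_2^2$. For $i<j$ it also applies conditionally on $X^{(i)}$, so $\|\mathbb E[f_j\mid X^{(i)}]\|_2\le\varepsilon\|f_j\|_2$. Hence $|\operatorname{Cov}(f_i,f_j)|\le\varepsilon\|f_i\|_2\|f_j\|_2$ in both sampling designs, and

$$\operatorname{Var}F\ge(1-L\varepsilon)\sum_j\|f_j\|_2^2\ge\tfrac12\sum_j\|f_j\|_2^2.$$

Elements of $V$ are bounded. Girsanov's formula therefore gives

$$\partial_\zeta\mathbb E_\zeta f(X_t)\big|_{\zeta=0}=\mathbb E[f(X_t)W_t^1].$$

A standard normal $\xi$ satisfies $\mathbb E(|\xi|-\lambda)_+^2\le e^{-\lambda^2/2}$ for $\lambda\ge0$. Splitting $|W^1_t|$ at $\lambda\sqrt t$ gives

$$\big|\mathbb E[f(X_t)W_t^1]\big|\le\sqrt T\,\big(\lambda\varepsilon+e^{-\lambda^2/4}\big)\|f\|_2.$$

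Choose $\lambda=2\sqrt{\log(1/\varepsilon)}$, sum over the snapshots, and apply Cauchy–Schwarz. This proves (4).

**Step 2: Identify the limit experiment**

Let $\Phi=(\Phi_1,\dots,\Phi_n)$ be an orthonormal basis of the centered functions $F-\mathbb EF$. A collocation estimator depends on the data only through

$$S_N=N^{-1/2}\sum_{i\le N}\Phi(\mathbf X^i).$$

The vector $m=\partial_\zeta\mathbb E_\zeta\Phi|_{\zeta=0}$ satisfies $|m|^2=I(V)$.

We use Prokhorov's theorem [15]. It states that normalized sums of independent, identically distributed centered vectors with identity covariance converge in total variation to $\mathcal N(0,I_n)$, provided some convolution power has a nonzero absolutely continuous part.

To check this condition, note that $\mathbf X$ has a density and $\Phi$ is real analytic. No nontrivial combination of its components is constant, so the values of its partial derivatives span $\mathbb R^n$. The map $(\mathbf x^1,\dots,\mathbf x^n)\mapsto\sum_i\Phi(\mathbf x^i)$ thus has full rank at some point. By analyticity it has full rank almost everywhere. The $n$-fold convolution is therefore absolutely continuous.

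Now let $\zeta_N=u/\sqrt N$ with $u>0$ fixed. We claim that under $\zeta_N$, the law of $S_N$ converges in total variation to $\mathcal N(um,I_n)$. Fix $\eta\in(0,1)$ and split off the first $\lceil\eta N\rceil$ observations.

- By Girsanov's formula and Pinsker's inequality, their joint law is within $u\sqrt{LT\eta}+o(1)$ of its law under $\zeta=0$. Under that law, their contribution to $S_N$ converges in total variation to $\mathcal N(0,\eta I_n)$.
- By the Lindeberg theorem, the remaining contribution converges weakly to $\mathcal N((1-\eta)um,(1-\eta)I_n)$.

The two contributions are independent. Convolution with a fixed Gaussian turns weak convergence into convergence in total variation, by Scheffé's lemma. Letting $\eta\to0$ proves the claim.

**Step 3: Compare two parameter values**

Take $u=\bar I^{-1/2}$. Let $\mathrm{TV}_N$ be the total variation distance between the laws of $S_N$ under $0$ and $\zeta_N$. Its limit is at most $u|m|/\sqrt{2\pi}<1/2$. Integrating the triangle inequality against the common part of these two laws gives

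$$\max_{\zeta\in\{0,\zeta_N\}}\mathbb E_\zeta|\hat\zeta_N-\chi(\zeta)|\ge\tfrac12|\chi(\zeta_N)-\chi(0)|\,(1-\mathrm{TV}_N).$$

This proves (5). $\square$

## C Kernel complexity analysis

In this appendix, constants depend only on the parameters fixed in Section 2.4 and, where it appears, on $\beta$.

**Step 1: Expand the constant function**

Let $\tau^2=\sigma^2(1-r)/(1+r)$. The map

$$f\mapsto g,\qquad g(\xi)=(\tau/\sigma)^{d/2}e^{\tau^2|\xi|^2/2\gamma^2}f(\tau\xi),$$

is an isometry from $L^2(p)$ onto $L^2(\mathcal N(0,I_d))$. Kernels of width $\gamma$ become multiples of the exponentials $e^{a\cdot\xi}$, with $a\in\mathbb R^d$ arbitrary. The constant function becomes

$$\psi(\xi)=\theta^{d/2}(1+r)^{-d/2}\exp\Big(\frac{r|\xi|^2}{2(1+r)}\Big).$$

In the language of [12], these are coherent states and a squeezed vacuum. A score becomes $s\psi$, where $s$ is now written as a polynomial in $\xi$. We normalize it so that $\|s\psi\|=1$.

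Identify the Hermite chaos of order $2k$ isometrically with the symmetric tensors. For a unit vector $u$, the function $h_{k,u}=\mathrm{He}_{2k}(u\cdot\xi)/\sqrt{(2k)!}$ corresponds to $u^{\otimes2k}$. The component $g_{2k}$ of $g$ corresponds to $\mathbb E\nabla^{2k}g/\sqrt{(2k)!}$. With rising factorials, put

$$B_k=\frac{(d/2)_k}{(1/2)_k},\qquad C_k=\frac{(d/2)_k}{k!},\qquad P_k=\theta^dC_kr^{2k}.$$

Then $C_k\le B_k\le(2k+1)C_k$, and $(P_k)$ is a negative binomial law with mean $\bar\omega d/2$.

For $u$ uniform on the sphere and $|v|=1$, we have $\mathbb E(u\cdot v)^{2k}=1/B_k$. Hence

$$R_k=\sqrt{B_k}\;\mathbb E_uh_{k,u}$$

is a radial unit vector. Its inner product with a symmetric tensor $S$ is $\operatorname{tr}(S)/\sqrt{B_k}$, where $S$ is viewed as a $d^k\times d^k$ matrix. It suffices to check this on the tensors $v^{\otimes2k}$, which span.

We claim that

$$\psi=\sum_{k\ge0}\sqrt{P_k}\,R_k. \tag{10}$$

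Indeed, both sides have inner product $\theta^{d/2}e^{r|a|^2/2}$ with $e^{a\cdot\xi-|a|^2/2}$, and these exponentials span a dense subspace.

For $k=\omega d/2+O(1)$ with $\omega>0$ fixed, Stirling's formula gives

$$\log B_k=\tfrac d2H(\omega)+o(d),\qquad -\log P_k=d\Big(\log\frac1\theta+\omega\log\frac1r-\tfrac12H(\omega)\Big)+o(d). \tag{11}$$

The last bracket is strictly convex in $\omega$, with minimum zero at $\bar\omega=r^2/(1-r^2)$. Also $P_{k+1}/P_k=r^2(d/2+k)/(k+1)$. For large $d$, the sequence $P_k$ therefore increases up to $\omega d/2$ if $\omega<\bar\omega$. It decreases geometrically beyond $\omega d/2$ if $\omega>\bar\omega$.

Finally, the monomial coefficients of a normalized $s$ are at most $d^{C}$, as one sees by expanding it in the Hermite basis of $p$. Multiplication by $\xi_i$ is the sum of a raising and a lowering operator, each of norm at most $\sqrt{n+1}$ on the chaos of order $n$. Thus

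$$\|sg\|\le(d+k)^C\|g\|\ \text{ if }\deg g\le2k,\qquad \|(sg)_{2k}\|\le(d+k)^C\|g\|. \tag{12}$$

The second bound is the adjoint of the first and has no degree restriction.

**Step 2: Bound the efficiency below the threshold**

Let $g$ be the image of an element of $V$, with all widths equal to $\gamma$. Then $sg$ lies in a translation-invariant space of dimension $K'\le Md^C$, and so do all its derivatives. Each row of the matrix $\mathbb E\nabla^{2k}(sg)$ is the image of one such derivative under a fixed linear map. The matrix therefore has rank at most $K'$.

The trace of a matrix is at most the square root of its rank times its Frobenius norm. Hence

$$|\langle R_k,sg\rangle|^2\le\min\{1,K'/B_k\}\,\|(sg)_{2k}\|^2.$$

By (10) and (12),

$$\frac{|\langle s\psi,g\rangle|}{\|g\|}\le\sum_k(d+k)^C\min\{P_k,\ K'\theta^dr^{2k}\}^{1/2}.$$

Let $\beta<\kappa$, take $\omega$ as in Theorem 3, and put $k_0=\lfloor\omega d/2\rfloor$. For $k\le k_0$ use $P_k\le P_{k_0}$. For $k>k_0$ use the second entry of the minimum, which decreases geometrically. By (11), the squared sum is at most $e^{-dE(\beta)+o(d)}$.

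The same estimate with $s=1$ shows that $\operatorname{Var}_pf=(1-o(1))\mathbb E_pf^2$ uniformly on $V$. This proves the upper bound in Theorem 3(1).

**Step 3: Construct the centers**

We use Maurey's sampling argument [16]. Draw independent uniform directions $u_1,\dots,u_n$ and set

$$\tilde R_k=\frac{\sqrt{B_k}}n\sum_{l\le n}h_{k,u_l}.$$

Then

$$\mathbb E\tilde R_k=R_k,\qquad \mathbb E\|\tilde R_k-R_k\|^2\le B_k/n. \tag{13}$$

As $h\to0$, the function $(e^{hv\cdot\xi}-1)/h$ converges to $v\cdot\xi$ in every Gaussian $L^p$ with $p<\infty$. Substitute these differences for $u_l\cdot\xi$ and for the coordinates in $s$. Every combination of $s\tilde R_0,\dots,s\tilde R_k$ is then a limit of combinations of the exponentials with exponents

$$h(ju_l+\alpha),\qquad 0\le j\le2k,\quad l\le n,\quad \alpha\in\mathbb N_0^d,\ |\alpha|\le q. \tag{14}$$

There are at most $n(2k+1)\binom{d+q}q$ of them. For fixed $d$, the convergence is uniform over normalized scores.

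*Proof of Theorem 3(2).* Choose $\omega'>\bar\omega$ and $\beta'$ with $\frac12H(\omega')<\beta'<\beta$. Let $k_1=\lfloor\omega'd/2\rfloor$ and $\psi_*=\sum_{k\le k_1}\sqrt{P_k}R_k$. By (11), (12) and the geometric decay of $P_k$,

$$\|s(\psi-\psi_*)\|\le e^{-cd} \tag{15}$$

for large $d$.

Take $n=\lceil e^{\beta'd}\rceil$ and $\tilde\psi=\sum_{k\le k_1}\sqrt{P_k}\tilde R_k$. By (13), some choice of directions has $\|\tilde\psi-\psi_*\|^2\le B_{k_1}/n$, which is exponentially small. Then (12) gives $\|s\psi-s\tilde\psi\|\to0$ uniformly in $s$.

For large $d$, the set (14) with $k=k_1$ has at most $M$ elements. Take $h$ small enough and use $\operatorname{Var}_pf\le\mathbb E_pf^2$. The efficiency tends to one. $\square$

*Proof of the lower bound in Theorem 3(1).* Define $Q(k)$ by

$$\langle s^2\psi,R_k\rangle=Q(k)\sqrt{P_k}.$$

We first show that $Q$ is a polynomial of degree at most $q$. Since $\psi$ and $R_k$ are radial, $s^2$ can be replaced by its spherical average. That average is a polynomial of degree at most $q$ in $|\xi|^2$. With $\lambda=r/(1+r)$, identity (10) reads

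$$\langle e^{\lambda|\xi|^2/2},R_k\rangle=(1+r)^{d/2}\sqrt{C_k}\,r^k\qquad(0<r<1).$$

Differentiating $j$ times in $\lambda$ multiplies the right side by a polynomial of degree at most $j$ in $k$. This proves the assertion about $Q$.

We have $\sum_kQ(k)P_k=\|s\psi\|^2=1$, and the $q$-th moment of $(P_k)$ is $O(d^q)$. Fix $0<\omega'<\omega$ and put $k_1=\lfloor\omega'd/2\rfloor$. Lagrange interpolation at $k_1,\dots,k_1+q$ shows that $|Q(k)|\ge d^{-C}$ for one of these values of $k$.

For that $k$, take $n=\lceil B_k\rceil$ and $g=s\tilde R_k$. The set (14) has at most $M$ elements for large $d$. Let $e_*$ be the supremum of the efficiency over all centers. Passing to the limit $h\to0$ gives

$$|\langle s\psi,g\rangle|\le\sqrt{e_*}\,\|g\|$$

for every choice of directions. Take expectations and use (12) and (13):

$$|Q(k)|\sqrt{P_k}\le\sqrt{e_*}\;\mathbb E\|g\|\le\sqrt{e_*}\,d^{C}.$$

Thus $e_*\ge d^{-C}P_k$. Apply (11) and let $\omega'\uparrow\omega$. $\square$

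**Step 4: Trade centers for widths**

*Proof of Theorem 4.* For part 1, let $\varepsilon^2=K\theta^{\lfloor d/J\rfloor}$. We may assume $\varepsilon<1$. By (8),

$$\|f\|_{4/3}\le\sqrt\varepsilon\,\|f\|_2,\qquad \operatorname{Var}_pf\ge(1-\varepsilon^2)\|f\|_2^2.$$

Gaussian hypercontractivity gives $\|s\|_4\le3^{q/2}\|s\|_2$ under $p$. Hölder's inequality now yields $\operatorname{eff}(V,s)\le3^q\varepsilon/(1-\varepsilon^2)$. Efficiency at least $1/2$ therefore forces $\varepsilon^2\ge c_q$.

For part 2, take $\psi_*$ as in (15) with $\omega'=2\bar\omega$. It is a polynomial of degree $k_1=O(d)$ in $y=|\xi|^2$. Put $k=\lceil(k_1+1)/J\rceil$. Form divided differences of $\lambda\mapsto e^{-\lambda y}$ at the nodes $0,\eta,\dots,(J-1)\eta$, each repeated $k$ times.

For $m<Jk$, the divided difference of order $m$ on the first $m+1$ nodes belongs to

$$\operatorname{span}\{y^ie^{-j\eta y}:\ 0\le i<k,\ 0\le j<J\}.$$

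It is bounded in absolute value by $y^m/m!$ and tends to $(-y)^m/m!$ as $\eta\to0$. By dominated convergence, $s\psi_*$ is therefore a limit of sums

$$\sum_{j<J}G_j(\xi)\,e^{-j\eta|\xi|^2},$$

where the $G_j$ are polynomials of degree at most $\ell=2k+q$. For fixed $d$, the convergence is uniform in $s$.

Fix a sufficiently small $\eta$. As in Step 3, approximate each $G_j$ by a combination of the exponentials $e^{h\alpha\cdot\xi}$ with $\alpha\in\mathbb N_0^d$ and $|\alpha|\le\ell$. The resulting functions correspond to isotropic kernels with widths given by

$$\gamma_j^{-2}=\gamma^{-2}+2j\eta/\tau^2.$$

These widths are at most $\gamma$ and tend to $\gamma$ as $\eta\to0$. By (15), the efficiency tends to one.

Finally, $\ell\le C_1d/J$ for some constant $C_1\ge1$. The number of kernels is thus at most

$$J\binom{d+\ell}{\ell}\le J\big(e(1+J)\big)^{C_1d/J}\le\exp\Big(C\,\frac dJ\log2J\Big).\qquad\square$$
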